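# The Forward and Backward Stagewise Algorithm Outperforms Global Minimization for Sigmoid Losses with Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

Sigmoid smoothing with a Lasso penalty is a standard way to fit rank and 0–1 losses to high-dimensional data. The objective is nonconvex, and it has been unknown whether the Forward and Backward Stagewise (Fabs) algorithm of Shi et al. (2018) reaches the global minimum or even yields a consistent estimate. This study shows that the Fabs can converge polynomially faster than the global minimizer it was designed to approximate. Suppose that $s$ of $p$ coefficients are nonzero and the sample size is $n$. Started from zero and stopped by a simple rule, the Fabs attains the minimax rate $(s\log p/n)^{1/2}$ in the nonparametric transformation model whenever $s^2\log p\le n$. Censoring may depend on the covariates, which need not be elliptically distributed. In contrast, for an explicit class of coefficient vectors, every global minimizer has error at least of order $(s\log p/n)^{1/3}$, whatever the tuning parameter and bandwidth. This order is sharp. The same separation holds for the smoothed 0–1 loss in the heteroscedastic binary response model, where the Fabs attains $(s\log p/n)^{2/5}$.

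**Keywords:** Forward and backward stagewise; Nonconvex loss; Minimax rate; Partial rank estimation; Smoothed maximum score

## 1. Introduction

When the link function of a regression model is unknown, the coefficients are identified only up to scale, and the target is a unit vector $\theta^*\in\mathbb R^p$. If $\theta^*$ has at most $s$ nonzero entries, a natural estimate is the direction of a minimizer of

$$Q(\beta;\lambda)=L(\beta)+\lambda\|\beta\|_1,\qquad \beta\in\mathbb R^p. \tag{1}$$

Let $S(t)=1/(1+e^{-t})$. For observed times $y_i$, event indicators $\delta_i$, and covariates $X_i$, one choice of $L$ is the smoothed partial rank (SPR) loss (Han, 1987; Khan and Tamer, 2007; Song et al., 2007)

$$L(\beta)=-\frac1{n(n-1)}\sum_{i\ne j}\delta_jI(y_i\ge y_j)S(X_i^\top\beta-X_j^\top\beta). \tag{2}$$

For responses $y_i\in\{-1,1\}$, its counterpart is the smoothed 0–1 loss (Manski, 1975; Horowitz, 1992)

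$$L(\beta)=\frac1n\sum_{i=1}^nS(-y_iX_i^\top\beta). \tag{3}$$

A bandwidth inside $S$ only rescales $\beta$ and $\lambda$, so it is set to one. Shi et al. (2018) developed the Fabs for these problems and related its path to the stationary points of (1). Their Remark 2 leaves open whether the computed solution is globally optimal, and its estimation error was studied only numerically.

For rank losses, the available theory concerns exact optimizers with $p/n\to0$ (Fan et al., 2020), or local solutions near the truth with one coefficient known to be nonzero (Han et al., 2017). Convex methods reach the rate $(s\log p/n)^{1/2}$ with an unknown link under normal or elliptical designs (Plan and Vershynin, 2016; Tan, 2016). For more general designs, Dai et al. (2022) give an algorithm with rate $n^{-1/3}$ in the sparse monotone single index model. For binary responses, Mukherjee et al. (2021) analyze a combinatorial estimator. Feng et al. (2022) obtain the rate $(s\log p/n)^{2/5}$ under second-order smoothness by path following, but assume restricted strong convexity of the empirical loss on a set that contains the iterates. Diakonikolas et al. (2020) show that stationary points of a normalized population sigmoid loss are close to the true halfspace under Massart noise, without addressing sparsity or optimal rates.

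In the general literature on nonconvex penalization, the global minimizer is the benchmark. It is rate optimal when the population loss has a well-separated finite minimizer (Beyhum and Portier, 2022). Local solutions have been shown either to match it (Wang et al., 2014; Loh and Wainwright, 2015; Mei et al., 2018) or to fall short of the optimal rate (Zhang et al., 2017). The population versions of (2) and (3), however, are minimized only as $\|\beta\|_2\to\infty$.

In this article, we show that the usual comparison is reversed for these losses. We first bound the error of the point that the Fabs actually computes, with no initial estimate and no convexity assumption. We then prove a lower bound for all global minimizers of (1), simultaneously over all $\lambda>0$. For the coefficient vectors in Corollary 1, the errors in direction are as follows.

| Loss | Best-tuned global minimizer (exact order) | Stopped Fabs (upper bound) |
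|---|---|---|
| SPR | $(s\log p/n)^{1/3}$ | $(s\log p/n)^{1/2}$ |
| Smoothed 0–1 | $(s\log p/n)^{1/3}$ | $(s\log p/n)^{2/5}$ |

To our knowledge, both columns are new. Together they show that an exact solver for (1), even with oracle tuning, can be a worse estimator than the Fabs.

Section 2 recalls the Fabs. Section 3 introduces the stopping rule and states the main results. Sections 4 and 5 apply them to the two losses, and Section 6 discusses their limits. The algorithm and all proofs are in the appendices.

## 2. The Fabs algorithm

The Fabs is a gradient version of BLasso (Zhao and Yu, 2007) and moves one coordinate by a fixed amount $\varepsilon$ in each iteration. We take all penalty weights equal to one and index the path from $\beta^0=0$ and $\lambda^0=\infty$. Write $1_l$ for the $l$th coordinate vector.

Iteration $t$ first tries to shrink the active coordinate $l$ with the smallest value of $-\nabla_lL(\beta^t)\,\mathrm{sign}(\beta^t_l)$. This backward step is accepted if it lowers $Q(\cdot;\lambda^t)$ by more than a tolerance $\xi\ge0$, and then $\lambda^{t+1}=\lambda^t$. Otherwise, the coordinate $l$ with the largest $|\nabla_lL(\beta^t)|$ takes a forward step:

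$$\beta^{t+1}=\beta^t-\varepsilon\,\mathrm{sign}\{\nabla_lL(\beta^t)\}1_l,\qquad 
\lambda^{t+1}=\min\Big\{\lambda^t,\frac{L(\beta^t)-L(\beta^{t+1})}{\varepsilon}\Big\}. \tag{4}$$

The algorithm of Shi et al. (2018) has $\xi=0$. Our error bounds cover this case. A positive tolerance, as used in BLasso, is needed only to bound the number of steps.

**Definition 1 (knot).** Iteration $t$ is a knot if $\lambda^{t+1}<\lambda^t$.

The stationarity argument of Shi et al. (2018) applies at knots. We do not assume that the other iterates are nearly stationary.

## 3. The stopped Fabs algorithm

### 3.1. Method

Up to an additive constant, both losses have the form

$$L(\beta)=E_n\big[\,|D|\,S\{-\mathrm{sign}(D)Z^\top\beta\}\big]. \tag{5}$$

We use this form from now on, so that $L\ge0$ and $L(0)\le1/2$. The observations are independent and identically distributed, and the notation is as follows.

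- For the SPR loss, $E_n$ averages over ordered pairs of distinct observations, a prime marks the second member, $Z=X-X'$, and $D=\{\delta'I(y\ge y')-\delta I(y'\ge y)\}/2$. Survival times are continuously distributed. We set $\gamma=1$.
- For the smoothed 0–1 loss, $E_n$ is the sample mean, $X'=0$, $Z=X$, and $D=y$. We set $\gamma=1/2$.

For $\beta\ne0$ let $\theta=\beta/\|\beta\|_2$. For $\beta=0$ let $\theta=-\theta^*$, so that a zero estimate has the largest possible error. Define

$$d(\beta)=\|\theta-\theta^*\|_2,\qquad h(\beta)=\frac1{\max(1,\|\beta\|_2)},\qquad \omega=\sqrt{\frac{\log p}{n}},\qquad \nu(\beta)=\omega\,h(\beta)^\gamma .$$

Here $d$ is the estimation error and $h$ is the effective bandwidth. The quantity $\nu$ will turn out to be the noise level of a coordinate of the gradient along the path. Given a constant $A$, we stop at

$$t^*=\min\{t:\lambda^t<A\nu(\beta^t)\}. \tag{6}$$

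The output is $(\hat\beta,\hat\lambda)=(\beta^\tau,\lambda^\tau)$, where $\tau$ is the last knot before $t^*$. The rule requires neither $s$ nor a bandwidth.

The intuition is as follows. At a stationary point the direction $\theta$ is subject to the penalty level $\lambda/h$, and the smoothing bias is of order $h^2$. Stationarity in the radial direction gives $\lambda\|\beta\|_1\approx h^2$, which ties the smoothing bias to the shrinkage bias. The two are balanced against the noise when $\lambda\approx\nu\ll\omega$. For such a small $\lambda$, however, it is cheaper to interpolate the data. A global minimizer therefore either overfits or uses a penalty that is too large. The Fabs moves in small steps and never reaches the interpolating solutions.

### 3.2. Statistical properties

The following conditions involve a constant $\kappa\ge1$. Positive constants $c$ and $C$ depend only on $\kappa$ unless stated otherwise, and $|\cdot|$ applied to a subset of $\mathbb R$ or $\mathbb R^2$ is Lebesgue measure.

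**(C1)** $X$ has a positive, continuously differentiable density $f_X$. For all orthonormal $u,w$, the density of $(X^\top u,X^\top w)$ at $z$ is at most $\kappa e^{-\|z\|_2^2/\kappa}$. For every interval $B$,
$$E\big[\{u^\top\nabla\log f_X(X)\}^2I(X^\top u\in B)\big]\le\kappa|B|.$$

**(C2)** $E(D\mid X,X')=q\,Z^\top\theta^*$, where $q=q(X,X')$ takes values in $[0,\kappa]$ and is $\kappa$-Lipschitz in $X$.

**(C3)** Let $u,w$ be orthonormal with $\theta^*$ in their span, and let $B$ be a Borel subset of the disc of radius $1/\kappa$ about zero. Then both $E[q\,I\{(Z^\top u,Z^\top w)\in B\}]$ and $E[|D|\,I\{(Z^\top u,Z^\top w)\in B\}]$ are at least $|B|/\kappa$.

**(C4)** $X=\bar X+\sigma_0X_0$, where $X_0\sim N(0,I_p)$ is independent of $\bar X$, $1/\kappa\le\sigma_0\le\kappa$, and $E\exp\{(u^\top\bar X)^2/\kappa\}\le2$ for all unit $u$.

Conditions (C2) and (C3) are verified for concrete models in Sections 4 and 5. Condition (C4) implies (C1) with a larger $\kappa$, and $\bar X$ may be skewed, multimodal, or discrete.

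We begin with the population loss. Write $\theta^*=\theta\cos\alpha+v\sin\alpha$, where $\alpha\in[0,\pi]$ and $v$ is a unit vector orthogonal to $\theta$. Let $G=-\nabla EL(\beta)$ and

$$\mathcal E(\beta)=E\big[q\,|Z^\top\theta^*|\,S\{-\mathrm{sign}(Z^\top\theta^*)Z^\top\beta\}\big].$$

Under (C2), $\mathcal E$ and $EL$ differ by a constant.

**Lemma 1.** Under (C1)–(C3), every $\beta\in\mathbb R^p$ satisfies the following, with $h=h(\beta)$ and $d=d(\beta)$.

1. $\|G\|_2\le Ch(h^2+\sin\alpha)$.
2. $\theta^{*\top}G\ge ch(h^2+\sin^2\alpha)$ and $v^\top G\ge ch\sin\alpha-Ch^3$.
3. $\beta^\top G\le Ch^2$. If $\alpha>\pi/2$ and $\sin\alpha\le c$, then $\beta^\top G\le0$.
4. $ch^2\le\mathcal E(\beta)\le C(h^2+d^2)$.

These bounds hold on the whole space, which is why no initial estimate is needed. Let $\varrho=\omega^{2/(3-\gamma)}$, which equals $\omega$ for the SPR loss and $\omega^{4/5}$ for the smoothed 0–1 loss.

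**Theorem 1.** Assume (C1)–(C3). There is an $A_0=A_0(\kappa)$ such that the following holds for every $A\ge A_0$, with $C=C(\kappa,A)$. Let $p\ge n\ge C\log p$, $s\varrho\le1$, $0<\varepsilon\le\omega^{3/2}$, and $0\le\xi\le\varepsilon^2$. With probability at least $1-C/p$:

1. The algorithm stops. If $\xi>0$, then $t^*\le1+1/\xi+1/(\omega\varepsilon)$.
2. The output satisfies $\|\hat\beta\|_0\le Cs$, $\hat\lambda\le C\nu(\hat\beta)$, and
$$d(\hat\beta)+h(\hat\beta)^2\le C\sqrt s\,\varrho\,\|\theta^*\|_1^{-(1-\gamma)/(3-\gamma)}.$$

The next theorem shows that global minimization cannot match this bound.

**Theorem 2.** Assume (C2)–(C4). There is a $c_*=c_*(\kappa)>0$ with the following property. Let $p\ge n^2$, $s\omega^2\le c_*$, and $\|\theta^*\|_1\le c_*\sqrt s$. Suppose that $\theta^*$ is at Euclidean distance at least $(s\omega^2)^{1/3}$ from every vector with at most $s/2$ nonzero entries. Then, with probability at least $1-C/p$,

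$$\inf_{\lambda>0}\ \inf_{\beta\in\arg\min Q(\cdot;\lambda)}d(\beta)\ \ge\ c_*\min\Big\{\Big(\frac{s\log p}{n}\Big)^{1/3},\ \frac1{\sqrt{\log p}}\Big\}.$$

The conditions on $\theta^*$ say that its nonzero entries are unequal in size and that the smaller ones are not negligible. The bound holds for each such model individually.

**Corollary 1.** Assume (C2)–(C4), fix a sufficiently small $a_0>0$, and let $\theta^*$ have one entry equal to $(1-a_0^2)^{1/2}$ and $s-1$ entries equal to $a_0/\sqrt{s-1}$. Let $n\to\infty$ with $p\ge n^2$, $a_0^{-2}\le s\le1/\varrho$, and $s(\log p)^{5/2}\le n$. Run the Fabs as in Theorem 1. The following hold with probability tending to one, with constants depending on $\kappa$, $a_0$, and $A$.

1. The infimum in Theorem 2 lies between $c(s\log p/n)^{1/3}$ and $C(s\log p/n)^{1/3}$.
2. $d(\hat\beta)\le C(s\log p/n)^{1/(3-\gamma)}$.
3. $Q(\hat\beta;\hat\lambda)\ge c$, whereas $\min_\beta Q(\beta;\hat\lambda)=o(1)$.

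**Remark 1.** Part 3 answers the question of global optimality in Remark 2 of Shi et al. (2018). However small the step size, the Fabs misses the global minimum by a constant. By Parts 1 and 2, any estimate as accurate as $\hat\beta$ must fail to minimize (1) for every $\lambda$.

## 4. Application to the penalized SPR estimation

Let $T$ be a survival time and $T_c$ a censoring time, so that $y=\min(T,T_c)$ and $\delta=I(T\le T_c)$. Suppose that

$$g(T)=X^\top\theta^*+e,$$

where $g$ is unknown and strictly increasing. We set $g(\infty)=\infty$ to allow uncensored data, and assume the following.

**(S1)** The error $e$ is independent of $(X,T_c)$, has a $\kappa$-Lipschitz density $f$, and satisfies $E\{\delta f(e)\}\ge1/\kappa$.

**(S2)** For every $\psi:(-\infty,\infty]\to[-1,1]$ that is 1-Lipschitz on $\mathbb R$, the function $x\mapsto E[\psi\{g(T_c)\}\mid X=x]$ is $\kappa$-Lipschitz.

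The last part of (S1) rules out nearly complete censoring. No moment of $e$ is required, and the dependence of censoring on the covariates is neither modeled nor assumed sparse.

**Theorem 3.** Conditions (C1), (S1), and (S2) imply (C2) and (C3), with a constant depending only on $\kappa$. Hence, in the setting of Theorem 1, which here requires $s^2\log p\le n$,

$$d(\hat\beta)\le C\sqrt{s\log p/n}$$

with probability at least $1-C/p$. For $s\ge2$, no estimator improves on this order uniformly over $s$-sparse unit vectors, even with normal covariates, normal errors, known $g$, and no censoring.

**Computational complexity.** With $\varepsilon=\omega^{3/2}$ and $\xi=\varepsilon^2$, there are at most $3(n/\log p)^{3/2}$ steps. The gradient is a linear combination of $X_1,\dots,X_n$ whose coefficients take $O(n^2)$ operations to compute. For $p\ge n$, the total cost is therefore $O(n^{5/2}p)$.

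## 5. Application to the penalized smoothed 0–1 loss

Consider the binary response model $y=\mathrm{sign}(X^\top\theta^*+e)$, where $e$ has conditional median zero given $X$. The error may be heteroscedastic, so $E(y\mid X)$ need not depend on $X$ through a single index.

**Proposition 1.** Assume (C4). Suppose that the conditional density $f(t\mid x)$ of $e$ is bounded by $\kappa$, is $\kappa$-Lipschitz in $(t,x)$, and satisfies $f(0\mid x)\ge1/\kappa$. Then (C2) and (C3) hold with a constant depending only on $\kappa$. Hence, in the setting of Theorem 1, with probability at least $1-C/p$,

$$d(\hat\beta)\le C\Big(\frac{s\log p}{n}\Big)^{2/5}\Big(\frac{\sqrt s}{\|\theta^*\|_1}\Big)^{1/5}.$$

The last factor is bounded when $s$ is fixed or $\|\theta^*\|_1$ is of order $\sqrt s$, and it never exceeds $s^{1/10}$. When it is bounded, the Fabs attains the second-order rate of Horowitz (1992) and Feng et al. (2022), in polynomial time if $\varepsilon$ and $\xi$ are chosen as in Section 4.

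## 6. Discussion

For sigmoid losses, the Lasso penalty controls both sparsity and smoothing. A single path of small steps tunes the two together, and it does so in a range of $\lambda$ where the global minimizer overfits. The attained value of the objective is therefore an unreliable way to compare algorithms for (1).

The results have several limits. Theorem 2 concerns the unconstrained objective with equal weights. It makes no claim about data-dependent adaptive Lasso weights or about formulations that fix the scale of $\beta$. The threshold $A$ depends on the model constants, as a theoretical Lasso tuning constant does. We have shown that $\hat\beta$ is nearly stationary and accurate, but not that it is a local minimizer. Minimax optimality is proved only for the SPR loss. Finally, we do not know whether the condition $s\varrho\le1$ can be removed. Its main use is to control the path between the last knot and the stopping time.

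## Appendix A. The stopped Fabs algorithm

**Step 1 (Initialization).** Choose $\varepsilon$, $\xi$, and $A$. Set $t=0$, $\beta^0=0$, and $\lambda^0=\infty$.

**Step 2 (Backward and forward steps).**

2.1. If $\beta^t\ne0$, let $l$ minimize $-\nabla_lL(\beta^t)\,\mathrm{sign}(\beta_l^t)$ over the support of $\beta^t$, and put $\tilde\beta=\beta^t-\varepsilon\,\mathrm{sign}(\beta^t_l)1_l$. If $Q(\tilde\beta;\lambda^t)<Q(\beta^t;\lambda^t)-\xi$, set $(\beta^{t+1},\lambda^{t+1})=(\tilde\beta,\lambda^t)$.

2.2. If no backward step was taken, let $l$ maximize $|\nabla_lL(\beta^t)|$ and apply (4), with $\mathrm{sign}(0)=1$. If $\lambda^{t+1}<\lambda^t$, record $(\hat\beta,\hat\lambda)=(\beta^t,\lambda^t)$.

**Step 3 (Iteration).** Increase $t$ by one. If $\lambda^t<A\nu(\beta^t)$, return $(\hat\beta,\hat\lambda)$. Otherwise go to Step 2.

## Appendix B. Proof

We use the inequalities of Hoeffding, Bernstein, McDiarmid, and Fano, together with symmetrization and contraction, in their standard forms (Boucheron et al., 2013). A pairwise average is an average of means of $\lfloor n/2\rfloor$ independent terms (Hoeffding, 1963). Bounds on the moment generating functions of such means therefore apply to $E_n$ for both losses.

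Throughout, $K=S'$, $r=\|\beta\|_2$, and $a=Z^\top\theta^*$. Under (C1), the projections of $X$ are sub-Gaussian, and by convolution $Z$ satisfies the density bound in (C1) with a larger constant. For a unit vector $w$, a real $t$, and an integer $j\ge0$,

$$E\big[e^{-|X^\top\beta-t|/2}|X^\top w|^j\big]\le C(Cj)^{j/2}h, \tag{B.1}$$

and the same holds with $Z$ in place of $X$. To see this, integrate over a plane containing $\theta$ and $w$, and use $\|z\|_2^je^{-\|z\|_2^2/(2\kappa)}\le(\kappa j)^{j/2}$. The remaining integral along $\theta$ is at most $C\min(1,1/r)$.

Under (C4), each bivariate density of $X$ is a normal density convolved with a sub-Gaussian law. It has the upper bound in (C1) and is at least $c$ on the unit disc. Also, $\nabla\log f_X(X)=-E(X_0\mid X)/\sigma_0$. By Jensen's inequality and conditioning on $\bar X$, the expectation in (C1) is at most $\sigma_0^{-2}E[(u^\top X_0)^2I(X^\top u\in B)]\le C|B|$. Thus (C4) implies (C1).

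### Proof of Lemma 1

We reduce to a thin band in a plane, as in Diakonikolas et al. (2020). Let $U=Z^\top\theta$ and $V=Z^\top v$. Then $a=U\cos\alpha+V\sin\alpha$ and $G=E[qaK(rU)Z]$. We first show that every unit $w$ satisfies

$$\big|E[qUK(rU)Z^\top w]\big|\le Ch^3. \tag{B.2}$$

This is immediate if $r\le1$, so let $r=1/h>1$. For $w=\theta$ it follows from $U^2K(rU)\le Ch^2e^{-r|U|/2}$ and (B.1). It remains to treat $w\perp\theta$.

Put $\Phi(t)=-\int_t^\infty xK(x)\,dx$. This function is even, $|\Phi(t)|\le Ce^{-|t|/2}$, and $UK(rU)=h^2\partial_\theta\Phi(rU)$, where $\partial_\theta$ differentiates in $X$ along $\theta$. With $\zeta=\theta^\top\nabla\log f_X(X)$, integration by parts gives

$$E[qUK(rU)Z^\top w]=-h^2E\big[\Phi(rU)\,Z^\top w\,(\partial_\theta q+q\zeta)\big].$$

Conditioning on $X'$ and using (C1), we have $E[|\Phi(rU)|\zeta^2]\le Ch$. The Cauchy–Schwarz inequality and (B.1) show that the integrand on the right has absolute expectation at most $Ch$. This justifies the integration by parts and proves (B.2).

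Now

$$w^\top G=\cos\alpha\,E[qUK(rU)Z^\top w]+\sin\alpha\,E[qVK(rU)Z^\top w], \tag{B.3}$$

so Part 1 follows from (B.1) and (B.2).

For lower bounds, restrict to the rectangle $\mathcal R=\{|U|\le h/(2\kappa),\ |V|\le1/(2\kappa)\}$. There $K(rU)\ge c$ and (C3) applies. Integration over $\mathcal R$ gives

$$E[qU^2K(rU)]\ge ch^3,\qquad E[qV^2K(rU)]\ge ch,\qquad E[qa^2K(rU)]\ge ch(h^2\cos^2\alpha+\sin^2\alpha).$$

The last expectation is $\theta^{*\top}G$, and $h^2\cos^2\alpha+\sin^2\alpha\ge(h^2+\sin^2\alpha)/2$. Taking $w=v$ in (B.3) completes Part 2.

For $w=\theta$, both expectations in (B.3) are at most $Ch^3$ in absolute value by (B.2), and the first is at least $ch^3$. Since $rh\le1$, Part 3 follows.

On $\mathcal R$, the sigmoid in $\mathcal E$ is at least $c$, and $|a|\ge ch$ on at least half of the area. Hence $\mathcal E\ge ch^2$. For the upper bound, let $z=(U,V)$, so that $|U-a|\le d\|z\|_2$. The region $|a|\ge2d\|z\|_2$ contributes at most $\kappa E[|a|e^{-r|a|/2}]\le Ch^2$. Its complement consists of sectors of total angle at most $Cd$, on which $|a|\le2d\|z\|_2$. It contributes at most $Cd^2$. ∎

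### Lemma 2

Let $F_0=S-1/2$, $F_1(t)=tK(t)$, and $\Psi_m(\beta)=(E_n-E)[DF_m(Z^\top\beta)]$ for $m=0,1$. Then

$$L=\text{constant}+\mathcal E-\Psi_0,\qquad -\nabla L=G+\nabla\Psi_0,\qquad -\beta^\top\nabla L=\beta^\top G+\Psi_1. \tag{B.4}$$

The path will be shown to stay in

$$\mathcal S=\big\{\beta:\ \nu(\beta)\|\beta\|_0^{1/2}\le h(\beta),\ \ \nu(\beta)\|\beta\|_1\le h(\beta)^2\big\}.$$

This set is closed under shrinking coordinates towards zero. If $\omega\le1$, its second constraint gives $h^{3-\gamma}\ge\omega$, and so on $\mathcal S$

$$h\ge\omega^{1/2},\qquad \nu\ge\omega^{3/2},\qquad \nu/h\le\varrho,\qquad \|\beta\|_1\le1/\omega. \tag{B.5}$$

**Lemma 2.** Assume (C1), $p\ge n$, and $\omega\le1$. There is a $C_0=C_0(\kappa)$ such that the following hold with probability at least $1-C/p$, for $m=0,1$, every index set $J$ of size $k\ge1$, and every $\beta$ supported in $J$ with $\|\beta\|_1\le p$.

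1. For all unit $w$ supported in $J$, both $n^{-1}\sum_i(X_i^\top w)^2$ and $E_n(Z^\top w)^2$ are at most $C_0(1+k\omega^2)$.
2. $\|\nabla_J\Psi_m(\beta)\|_2\le C_0\omega\sqrt k\min(1,\sqrt h+\omega\sqrt k)$ and $|\Psi_m(\beta)|\le C_0\omega\min(\sqrt k,\|\beta\|_1)$.
3. If $\beta\in\mathcal S$, then $|\Psi_m(\beta)|\le C_0\nu(\beta)\|\beta\|_1$. If also $\nu(\beta)\sqrt k\le2h$, then $\|\nabla_J\Psi_m(\beta)\|_2\le C_0\nu(\beta)\sqrt k$.

### Proof of Lemma 2

*Reduction to fixed vectors.* With probability at least $1-C/p$, all covariate entries are at most $p$ in absolute value. On this event, $\Psi_m(\beta)$, $w^\top\nabla\Psi_m(\beta)$, the quadratic forms in Part 1, $h$, and $\sqrt h$ are $p^C$-Lipschitz in $(\beta,w)$. For each $J$, take a net of mesh $p^{-C'}$ inside the relevant set of pairs $(\beta,w)$. For large $C'$, the discretization error is smaller than each bound proved below by this method. All the nets with $|J|=k$ together have at most $p^{C''k}$ points. It therefore suffices to treat a fixed pair with failure probability $Ce^{-x}$, where $x=(C''+2)k\log p$.

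*Direct bounds.* Bernstein's inequality for the sub-exponential variable $(X^\top w)^2$ gives Part 1, since $E_n(Z^\top w)^2\le4n^{-1}\sum_i(X_i^\top w)^2$. Hoeffding's inequality gives $|\Psi_m|\le C\omega\sqrt k$. The variable $DF_m'(Z^\top\beta)Z^\top w$ is sub-Gaussian, which gives the gradient bound $C\omega\sqrt k$. As $|F_m'(t)|\le Ce^{-|t|/2}$, its $j$th absolute moment is at most $hC^jj!$ by (B.1). Bernstein's inequality then gives the second gradient bound, $C(\sqrt{hx/n}+x/n)$. When $\gamma=1/2$, this also proves the gradient bound in Part 3, because $\omega\sqrt k\le2\sqrt h$ there.

*The gradient bound for the SPR loss.* Let

$$N(\beta)=\sup_{t\in\mathbb R}\frac1n\sum_ie^{-|X_i^\top\beta-t|/2}.$$

Fix integers $t$ and $B\ge1$. By symmetrization and contraction, the largest deviation of this average from its mean over $\|\beta\|_1\le B$ has expectation at most $CB\omega$. By McDiarmid's inequality, the deviation is at most $CB\omega$ with probability at least $1-p^{-5}$. Take a union bound over $B\le p$ and $|t|\le p^2$. This range of $t$ suffices because $|X_i^\top\beta|\le p^2$, and rounding $t$ changes the average by a bounded factor. Together with (B.1), we get $N(\beta)\le C\{h+\omega(1+\|\beta\|_1)\}$. On $\mathcal S$ we have $\omega\|\beta\|_1\le h$ and $\omega\le h$, so $N(\beta)\le C_1h$.

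Now fix $\beta\in\mathcal S$ and $w$, and put $H=DF_m'(Z^\top\beta)X^\top w$. Since $D$ is antisymmetric and $F_m'$ is even, $w^\top\nabla\Psi_m=2(E_n-E)H$. Let $P$ be the law of one observation and $P_M$ the empirical law of the observations indexed by $M$. Then $(E_n-E)H$ is the average, over all sets $M$ of size $\lfloor n/2\rfloor$, of

$$\{(P_M-P)\otimes P_{M^c}\}H+\{P\otimes(P_{M^c}-P)\}H .$$

By (B.1), the second term is a centered mean of independent variables bounded by $Ch$. Multiply the first term by the indicator that $N(\beta)$, computed from $M^c$ alone, is at most $2C_1h$. Given the observations in $M^c$, the product is a centered mean of independent variables bounded by $Ch|X_i^\top w|$.

Both terms now have moment generating functions at most $\exp(Ct^2h^2/n)$. By convexity, so does the average of their sum, with a larger $C$. On the event $N(\beta)\le C_1h$ all the indicators equal one. This gives the bound $Ch\sqrt{x/n}\le C\nu\sqrt k$.

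*Bounds involving $\|\beta\|_1$.* Let $b_1\ge b_2\ge\cdots$ be the absolute entries of $\beta$, and let $\beta^{(j)}$ retain the largest $j$ entries. The segment from $\beta^{(j)}$ to $\beta^{(2j)}$ has length at most $\sqrt j\,b_j$ and involves at most $2j$ coordinates. Along it, $\Psi_m$ changes by at most $C\omega jb_j$. Since $jb_j\le2\sum_{j/2<l\le j}b_l$, the sum of $jb_j$ along any doubling sequence is at most $2\|\beta\|_1$. Adding the segment from $0$ to $\beta^{(1)}$ gives $|\Psi_m(\beta)|\le C\omega\|\beta\|_1$. This completes Part 2, and also Part 3 when $r\le1$.

If $\beta\in\mathcal S$ and $r>1$, start the doubling at $j_0=\lceil4\|\theta\|_1^2\rceil$. Then $\|\beta-\beta^{(j_0)}\|_2\le\|\beta\|_1/\sqrt{j_0}\le r/2$. All later segments lie in $\mathcal S$ and have bandwidth at most $2h$. By the gradient bound in Part 3, they contribute at most $C\nu(\beta)\|\beta\|_1$ in total. Finally,

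$$|\Psi_m(\beta^{(j_0)})|\le C\omega\sqrt{j_0}\le C\omega h\|\beta\|_1\le C\nu(\beta)\|\beta\|_1. \qquad ∎$$

### Lemma 3

The first part of the next lemma bounds the support through the size of the gradient, a familiar device for the Lasso (Bickel et al., 2009; Wang et al., 2014).

**Lemma 3.** Assume (C1)–(C3). There is an $A_1=A_1(\kappa)\ge1$ with the following property. Let $\nu>0$ and $\lambda\ge A_1\nu$. Suppose that, with $J=\mathrm{supp}(\beta)$,

$$|\Psi_1(\beta)|\le C_0\nu\|\beta\|_1,\qquad \|\nabla_J\Psi_0(\beta)\|_2\le C_0\nu|J|^{1/2}, \tag{B.6}$$

and that $-\nabla_lL(\beta)\,\mathrm{sign}(\beta_l)\ge\lambda/2$ for all $l\in\mathrm{supp}(\beta)$.

1. Then $\lambda\|\beta\|_0^{1/2}\le Ch$ and $\lambda\|\beta\|_1\le Ch^2$.
2. If also $\|\nabla L(\beta)\|_\infty\le2\lambda$ and (B.6) holds for $J=\mathrm{supp}(\beta)\cup\mathrm{supp}(\theta^*)$, then $h^2+d\le C\sqrt s\,\lambda/h$ and $\|\beta\|_0\le Cs$.

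### Proof of Lemma 3

Let $k=\|\beta\|_0$ and $A_1\ge4C_0$. By (B.4) and Lemma 1,

$$\lambda\sqrt k/4\le\|G\|_2\le Ch(h^2+\sin\alpha),\qquad \lambda\|\beta\|_1/4\le\beta^\top G\le Ch^2. \tag{B.7}$$

This proves Part 1.

For Part 2, put $b=\sqrt s\,\lambda/h$. It suffices to show $h^2+d\le Cb$, since then (B.7) and $\sin\alpha\le d$ give $k\le Cs$. As $h^2+d\le3$, we may assume that $b$ is below a small constant. By (B.6) and (B.7), on the union $J$ of the two supports,

$$\|\nabla_J\Psi_0\|_2\le h\chi,\qquad \chi=(C/A_1)(h^2+\sin\alpha+b).$$

Since $-\theta^{*\top}\nabla L\le2\lambda\sqrt s$, Lemma 1(2) gives

$$c(h^2+\sin^2\alpha)\le2b+\chi. \tag{B.8}$$

For large $A_1$, both $h$ and $\sin\alpha$ are therefore small. In particular $\beta\ne0$, so $\beta^\top G>0$ by (B.7). Lemma 1(3) then forces $\alpha\le\pi/2$.

If $\alpha>0$, the vector $v=(\theta^*-\theta\cos\alpha)/\sin\alpha$ is supported in $J$. Outside $\mathrm{supp}(\theta^*)$ it is a nonpositive multiple of $\beta$, so those coordinates make a nonpositive contribution to $-v^\top\nabla L$. Hence $-v^\top\nabla L\le2\lambda\sqrt s$, and Lemma 1(2) gives

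$$c\sin\alpha\le Ch^2+2b+\chi .$$

This inequality is trivial if $\alpha=0$. Combining it with (B.8) yields $h^2+\sin\alpha\le Cb+(C/A_1)(h^2+\sin\alpha)$. For large $A_1$ the last term can be absorbed, and $d\le\sqrt2\sin\alpha$ finishes the proof. ∎

### Proof of Theorem 1

Work on the event of Lemma 2. By its Part 1, $|\partial^2L/\partial\beta_l^2|\le C$ everywhere. If iteration $t$ is a forward step, then no backward step was accepted. Taylor's formula and $\xi\le\varepsilon^2$ give, with $\eta=C\varepsilon$,

$$-\nabla_lL(\beta^t)\,\mathrm{sign}(\beta_l^t)\ge\lambda^t-\eta\quad\text{for all } l\in\mathrm{supp}(\beta^t), \tag{B.9}$$

$$\Big|\frac{L(\beta^t)-L(\beta^{t+1})}{\varepsilon}-\|\nabla L(\beta^t)\|_\infty\Big|\le\eta. \tag{B.10}$$

By (B.5), $\eta\le A\nu(\beta)/4$ for all $\beta\in\mathcal S$ once $A_0$ is large.

*The path stays in $\mathcal S$.* We show by induction that $\beta^t\in\mathcal S$ for all $t\le t^*$. Let $t<t^*$ and $\beta^t\in\mathcal S$. A backward step stays in $\mathcal S$, and so does a forward step from zero. At any other forward step, (B.9) and $\lambda^t\ge A\nu(\beta^t)$ allow us to apply Lemma 3(1) with $\nu=\nu(\beta^t)$ and $\lambda=A\nu$. Thus

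$$\nu(\beta^t)\|\beta^t\|_0^{1/2}\le Ch(\beta^t)/A,\qquad \nu(\beta^t)\|\beta^t\|_1\le Ch(\beta^t)^2/A .$$

The iterates lie on the lattice $\varepsilon\mathbb Z^p$. The step therefore at most doubles $\|\beta^t\|_0$ and $\|\beta^t\|_1$, and it changes $h$ by a factor of at most two. For large $A_0$, it follows that $\beta^{t+1}\in\mathcal S$.

*Number of steps.* By (B.9), each forward step before $t^*$ raises $\|\beta^t\|_1$ by $\varepsilon$. As in Lemma 1 of Shi et al. (2018), (4) then implies that $Q(\beta^t;\lambda^t)$ is nonincreasing for $1\le t<t^*$. This sequence starts at $L(0)\le1/2$ and is nonnegative. If $\xi>0$, at most $1/(2\xi)$ backward steps precede any $t<t^*$. By (B.5), the forward steps outnumber them by at most $1/(\omega\varepsilon)$, which gives the bound on $t^*$.

If $\xi=0$, the pairs $(\beta^t,\lambda^t)$ range over a finite set and each backward step strictly lowers $Q$. There are then finitely many backward steps, and hence finitely many forward steps.

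*The last knot.* From here on, constants may depend on $A$, and $h,d,\theta$ refer to $\hat\beta=\beta^\tau$. Put $\lambda'=\lambda^{\tau+1}=\lambda^{t^*}$, so that $\lambda'<A\nu(\beta^{t^*})\le A\omega$. By (B.10), $\|\nabla L(\hat\beta)\|_\infty\le\lambda'+\eta$. By (B.5), $\nu(\hat\beta)\sqrt s\le h\varrho\sqrt s\le h$, so Lemma 2(3) gives (B.6) for both choices of $J$.

If $h=1$, Lemma 3(2) with $\lambda=A\omega$ gives $1\le C\sqrt s\,\omega\le C\sqrt\omega$. This is false when $n/\log p$ is large. Hence $\|\hat\beta\|_2=1/h>1$, and (B.9) and (B.10) give $\lambda'\ge\hat\lambda-2\eta\ge\hat\lambda/2$. Apply Lemma 3 with $\lambda=\hat\lambda$ and write $\mu=\hat\lambda/h$. We obtain

$$h^2+d\le C\sqrt s\,\mu,\qquad \mu\|\theta\|_1=\hat\lambda\|\hat\beta\|_1\le Ch^2,\qquad\|\hat\beta\|_0\le Cs. \tag{B.11}$$

*From the last knot to the stopping time.* It remains to bound $\mu$. Iteration $\tau$ leaves $Q(\cdot;\lambda')$ unchanged, and later iterations do not increase it. Thus $Q(\beta^{t^*};\lambda')\le Q(\hat\beta;\lambda')$. Also,

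$$\nu(\hat\beta)\le2\lambda'/A,\qquad \nu(\beta^{t^*})\le2\nu(\beta^{t^*-1})\le2\hat\lambda/A\le4\lambda'/A .$$

By Lemma 2(3), $|\Psi_0(\beta)|\le\lambda'\|\beta\|_1$ at both points. It follows from (B.4), Lemma 1(4), and (B.11) that

$$c\,h(\beta^{t^*})^2\le\mathcal E(\beta^{t^*})\le\mathcal E(\hat\beta)+2\lambda'\|\hat\beta\|_1\le C(h^2+d^2)\le Ch^2(1+s\mu).$$

The last step uses $d^2\le Cs\mu^2$ and $\mu\le Ch^2$. The stopping rule now gives

$$\hat\lambda\le2A\nu(\beta^{t^*})\le C\omega h^\gamma(1+s\mu)^{\gamma/2}. \tag{B.12}$$

Divide by $h$, and use $h^2\ge c\mu\|\theta\|_1$, $\omega=\varrho^{(3-\gamma)/2}$, and $s\le1/\varrho$. This gives

$$(\mu/\varrho)^{(3-\gamma)/2}\le C\|\theta\|_1^{-(1-\gamma)/2}(1+\mu/\varrho)^{\gamma/2}. \tag{B.13}$$

Since $3-\gamma>\gamma$ and $\|\theta\|_1\ge1$, we get $\mu\le C\varrho$. Hence $s\mu\le C$, and (B.12) gives $\hat\lambda\le C\nu(\hat\beta)$. Moreover, $\sqrt s\,d\le C$, so

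$$\|\theta\|_1\ge\max(1,\|\theta^*\|_1-C)\ge c\|\theta^*\|_1.$$

Substituting this into (B.13) and then into (B.11) proves the theorem. ∎

### Lemma 4

Let $\rho(\beta)=[E_n\{Z^\top(\theta-\theta^*)\}^2]^{1/2}$, and let $\mathbf X$ be the $n\times p$ design matrix.

**Lemma 4.** Assume (C2)–(C4), $p\ge n^2$, and $\omega\le c$. With probability at least $1-C/p$:

1. $\min_\beta Q(\beta;\lambda)\le C(\lambda/\omega)^{1/2}$ for all $0<\lambda\le\omega$.
2. For all $\lambda>0$, every global minimizer has at most $n$ nonzero entries.
3. $L(\beta)\ge c$ whenever $\rho(\beta)\le c$.

### Proof of Lemma 4

1\. We use a version of the known inradius bound for random polytopes (Litvak et al., 2005). Fix a unit $u\in\mathbb R^n$. Given $\bar X_1,\dots,\bar X_n$, the entries of $\mathbf X^\top u$ are independent normal variables with variance $\sigma_0^2$. Whatever their means, each exceeds $\sigma_0\sqrt{\log p}/2$ in absolute value with probability at least $p^{-1/4}$ for large $p$. The probability that none does is at most $\exp(-p^{3/4})$.

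A $1/n$-net of the unit sphere has at most $(3n)^n$ points, and $n\le\sqrt p$. The columns of $\mathbf X$ have norm at most $C\sqrt n$ by Lemma 2(1). A union bound therefore gives $\|\mathbf X^\top u\|_\infty\ge c\sqrt{\log p}$ for all unit $u$. By duality, every $z\in\mathbb R^n$ equals $\mathbf X\beta$ for some $\beta$ with $\|\beta\|_1\le C\|z\|_2/\sqrt{\log p}$.

Let $M\ge1$. For the smoothed 0–1 loss, take $z_i=My_i$, which gives $L(\beta)\le e^{-M}$. For the SPR loss, take $z_i=M\,\mathrm{rank}(y_i)/n$, breaking ties arbitrarily. Almost surely, every nonzero $D$ has the sign of $y-y'$, so

$$L(\beta)\le\frac2{n-1}\sum_{j\ge1}e^{-Mj/n}\le\frac4M.$$

In both cases $Q(\beta;\lambda)\le4/M+CM\lambda/\omega$. Take $M=(\omega/\lambda)^{1/2}$.

2\. A global minimizer $\beta$ has the least $\ell_1$ norm among all vectors with the same value of $\mathbf X\beta$. By linear programming duality, some $u$ satisfies $(\mathbf X^\top u)_l=\mathrm{sign}(\beta_l)$ on its support. If the support had more than $n$ elements, then $n+1$ columns of $\mathbf X$, each extended by a sign, would form a singular square matrix. There are finitely many such matrices, and each determinant is a nonzero polynomial in the entries of $\mathbf X$. This event has probability zero.

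3\. For small $t$, (C3) gives $E[|D|I(t\le|a|\le2t)]\ge ct$, while (C1) and (C2) give $E[D\,\mathrm{sign}(a)I(t\le|a|\le2t)]\le Ct^2$. Subtracting, we find constants $t_0,c_1>0$ such that

$$E[|D|I\{\mathrm{sign}(D)a\le-t_0\}]\ge3c_1.$$

By Hoeffding's inequality, the empirical version is at least $2c_1$. The fraction of terms with $|Z^\top(\theta-\theta^*)|\ge t_0$ is at most $\rho^2/t_0^2$. If this is at most $c_1$, then $E_n[|D|I\{\mathrm{sign}(D)Z^\top\beta\le0\}]\ge c_1$, and so $L(\beta)\ge c_1/2$. ∎

### Proof of Theorem 2

Work on the events of Lemmas 2 and 4. Suppose that, for some $\lambda>0$, a global minimizer $\beta$ violates the bound. Let $k=\|\beta\|_0$ and $J=\mathrm{supp}(\beta)\cup\mathrm{supp}(\theta^*)$. Taking $c_*\le1$, the assumption on $\theta^*$ and Lemma 4(2) give $s/2<k\le n$, so $|J|\le3k$. By Lemma 2(1),

$$\rho=\rho(\beta)\le Cd\sqrt{\log p}\le Cc_* .$$

Thus $\rho$ and $\sqrt s\,\omega$ can be made arbitrarily small through the choice of $c_*$. The constants $c_0$, $b$, and $t_1$ below are chosen in that order, and all before $c_*$.

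*Step 1: the penalty is not small.* Lemma 4(3) gives $Q(\beta;\lambda)\ge c$. By Lemma 4(1), $\lambda\ge c_0\omega$ for a constant $c_0>0$. Comparison with zero gives $\|\beta\|_1\le1/(c_0\omega)$, so Lemma 2 applies to both $\beta$ and $r\theta^*$. By stationarity, $\|\nabla L(\beta)\|_\infty\le\lambda$, and $|\nabla_lL(\beta)|=\lambda$ on the support of $\beta$.

*Step 2: the noise is small relative to the penalty.* We claim that, for any fixed $b>0$ and sufficiently small $c_*$,

$$\|\nabla_J\Psi_0(\beta)\|_2\le b\lambda\sqrt k. \tag{B.14}$$

If $\lambda\ge2C_0\omega/b$, this follows from Lemma 2(2). Suppose instead that $\lambda<2C_0\omega/b$. Since $K$ is Lipschitz, the Cauchy–Schwarz inequality gives

$$|\theta^{*\top}\{\nabla L(\beta)-\nabla L(r\theta^*)\}|\le Cr\rho\le C\rho/h.$$

By Lemmas 1(2) and 2(2), $-\theta^{*\top}\nabla L(r\theta^*)\ge ch^3-C\sqrt s\,\omega$. On the other hand, $-\theta^{*\top}\nabla L(\beta)\le\lambda\sqrt s$. Therefore

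$$h^4\le C(\rho+\sqrt s\,\omega+\sqrt s\,\omega/b),$$

so $h$ is arbitrarily small and $r=1/h$.

For a fixed $t_1>0$, Hoeffding's inequality gives $E_nI(|a|\le2t_1)\le C(t_1+\omega)$ with probability at least $1-1/p$. This event does not depend on $\beta$ or $\lambda$. Since $K(t)\le e^{-|t|}$,

$$E_nK(Z^\top\beta)^2\le C(t_1+\omega)+\rho^2/t_1^2+e^{-t_1/h},$$

which is arbitrarily small if we choose $t_1$ and then $c_*$ small. Stationarity, the Cauchy–Schwarz inequality, and Lemma 2(1) give

$$c_0\omega\sqrt k\le\lambda\sqrt k\le C\{E_nK(Z^\top\beta)^2\}^{1/2}(1+\omega\sqrt k).$$

Hence $\omega\sqrt k$ is arbitrarily small as well. Lemma 2(2) bounds the left side of (B.14) by $C(\lambda/c_0)\sqrt k(\sqrt h+\omega\sqrt k)$, which proves the claim.

*Step 3: the penalty causes bias.* Put $\Lambda=\lambda\sqrt k$. Lemma 1(2) and (B.14) give

$$ch^3\le\theta^{*\top}G\le\lambda\|\theta^*\|_1+b\Lambda\le(2c_*+b)\Lambda .$$

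Lemma 1(1) and (B.14) then give

$$(1-b)\Lambda\le\|G\|_2\le Ch^3+Chd\le C(2c_*+b)\Lambda+Chd .$$

For small $b$ and $c_*$, we conclude that $\Lambda\le Chd$ and $h\le C\Lambda^{1/3}$. Thus

$$d\ge c\Lambda^{2/3}\ge c\big(c_0\omega\sqrt{s/2}\big)^{2/3}.$$

The constants on the right do not depend on $c_*$. For small $c_*$, this contradicts $d<c_*(s\omega^2)^{1/3}$. ∎

### Proof of Corollary 1

The assumptions give $\omega\to0$, $s\omega\le1$, and $(s\omega^2)^{1/3}\le(\log p)^{-1/2}$. Also, $a_0\sqrt s\le\|\theta^*\|_1\le2a_0\sqrt s$, and $\theta^*$ is at distance at least $a_0/\sqrt2$ from every vector with at most $s/2$ nonzero entries. The lower bound in Part 1 therefore follows from Theorem 2, and Part 2 follows from Theorem 1.

For the upper bound in Part 1, let $\beta$ be a global minimizer at $\lambda=A_1\omega$, so that $\|\beta\|_1\le1/\lambda\le p$. By Lemma 2(2), Lemma 3 applies with $\nu=\omega$. It gives $h^3\le C\sqrt s\,\omega\to0$, so $r=1/h$ and $\omega\|\theta\|_1\le Ch^3$. Consequently,

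$$d\le C\sqrt s\,\omega/h\le C\sqrt s\,\omega^{2/3}\|\theta\|_1^{-1/3}\le C\omega^{1/6}.$$

Hence $\|\theta\|_1\ge\|\theta^*\|_1-\sqrt s\,d\ge a_0\sqrt s/2$ for large $n$. Substituting this back gives $d\le C(s\omega^2)^{1/3}$.

For Part 3, Theorem 1 and Lemma 2(1) give $\rho(\hat\beta)\le Cd(\hat\beta)\to0$ and $\hat\lambda/\omega\le Ch(\hat\beta)^\gamma\to0$. Apply Parts 3 and 1 of Lemma 4. ∎

### Proof of Theorem 3

*Condition (C2).* Let $u=X^\top\theta^*$, $u'=X'^\top\theta^*$, and $m=\min\{g(T_c),g(T_c')\}$. Let $\bar F$ be the survival function of $e$. The product $\delta'I(y\ge y')$ is the indicator of $T'\le\min(T,T_c,T_c')$. Almost surely, its sum with $\delta I(y'\ge y)$ is the indicator of $\min(T,T')\le\min(T_c,T_c')$. Given the covariates and the censoring times, the mean of $D$ is therefore

$$\int_{-\infty}^mf(t-u')\bar F(t-u)\,dt-\tfrac12\{1-\bar F(m-u)\bar F(m-u')\}.$$

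This expression vanishes at $u=u'$, and its derivative in $u$ is

$$j(m,u,u')=\int_{-\infty}^mf(t-u')f(t-u)\,dt+\tfrac12f(m-u)\bar F(m-u').$$

A Lipschitz density is bounded, so $j$ is nonnegative, bounded, and Lipschitz in each argument. By (S2), condition (C2) holds with

$$q=E\Big[\int_0^1j\{m,u'+t(u-u'),u'\}\,dt\ \Big|\ X,X'\Big].$$

*Condition (C3).* Put $H(t)=\int_{-\infty}^tf^2$ and

$$\pi(x)=E\{\delta f(e)\mid X=x\}=E[H\{g(T_c)-u\}\mid X=x].$$

The function $H$ is bounded, nondecreasing, and Lipschitz, so $\pi$ is bounded and Lipschitz. We have $q\ge E\{H(m-u')\mid X,X'\}-C|a|$ and

$$H(m-u')\ge c\,H\{g(T_c)-u\}H\{g(T_c')-u'\}-C|a|.$$

Also, $|D|=1/2$ almost surely when $\delta=\delta'=1$. It follows that

$$q\ge c\,\pi(X)\pi(X')-C|a|,\qquad E(|D|\mid X,X')\ge c\,\pi(X)\pi(X'). \tag{B.15}$$

Fix a plane containing $\theta^*$, and let $\phi$ be the density of the projection of the measure $\pi(x)f_X(x)\,dx$ onto it. The function $\phi$ is bounded, has sub-Gaussian tails, and has mass at least $1/\kappa$. Half of this mass lies in a disc of radius $C$, so $\int\phi^2\ge c$. For a unit $w$, the Cauchy–Schwarz inequality and (C1) give

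$$E|w^\top\nabla\log f_X(X)|\le\sum_{i\in\mathbb Z}\{\kappa P(i\le X^\top w<i+1)\}^{1/2}\le C.$$

Hence $\int|\partial_w(\pi f_X)|\le C$, and so $\int|\phi(z'+z)-\phi(z')|\,dz'\le C\|z\|_2$. Under the weight $\pi(X)\pi(X')$, the projection of $Z$ therefore has density

$$\int\phi(z'+z)\phi(z')\,dz'\ge c-C\|z\|_2 .$$

Its unweighted density is bounded, and $|a|\le\|z\|_2$. Thus (B.15) gives (C3) on a sufficiently small disc. The upper bound now follows from Theorem 1 with $\gamma=1$.

*Lower bound.* This is the standard argument for sparse regression (Raskutti et al., 2011). Take $X\sim N(0,I_p)$, $e\sim N(0,1)$, $g=\log$, and no censoring. Since $2\le s\le\sqrt p$, the Gilbert–Varshamov bound gives at least $\exp(cs\log p)$ unit vectors $w\in\mathbb R^{p-1}$ that have $s-1$ nonzero entries and mutual distances at least $1/2$. Consider the parameters $\theta^*=(\sqrt{1-b^2},bw)$. They are $b/2$-separated, and the Kullback–Leibler divergences between the sample distributions are at most $2nb^2$. Let $b$ be a small multiple of $\sqrt s\,\omega$. By Fano's inequality, every estimator has error at least $b/4$, with probability at least $1/2$, at one of these parameters. ∎

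### Proof of Proposition 1

Since the conditional median of $e$ is zero,

$$E(y\mid X=x)=q(x)\,x^\top\theta^*,\qquad q(x)=2\int_0^1f(-t\,x^\top\theta^*\mid x)\,dt .$$

The function $q$ is nonnegative, bounded, and Lipschitz, which gives (C2). It is at least $1/\kappa$ when $|x^\top\theta^*|\le1/(2\kappa^2)$. Under (C4), the bivariate densities of $X$ are bounded below on the unit disc, and $|D|=1$. This gives (C3). The error bound is Theorem 1 with $\gamma=1/2$. ∎
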